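# How Large Is a Typical Angular Update? Limit Laws for the Noisy Rayleigh Quotient at Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized model trained by SGD with learning rate $\eta$ and weight decay $\lambda$ is usually said to turn by the angle $\sqrt{2\lambda\eta}$ per step, once its weight norm has settled. This value comes from a balance of second moments. We ask for the distribution of the angular update (AU) along one run, and find it for the Noisy Rayleigh Quotient (NRQ), using the exact discrete iteration. Let $\lambda\eta\to0$, and let the noise level $\sigma\ll\sqrt{\lambda\eta}$ be any power of $\lambda\eta$. We prove: 1) over $T\gg\lambda\eta/\sigma^2$ steps, AU is distributed as $\sqrt{2\lambda\eta}$ times the absolute value of a standard Gaussian, however weak the noise; and 2) over $T\ll\lambda\eta/\sigma^2$ steps, even after the norm has settled, almost every AU is smaller than $\sqrt{2\lambda\eta}$ by a power of $\lambda\eta$, whose exponent has an explicit law. We also find the law at $\sigma\asymp\sqrt{\lambda\eta}$, which has a phase transition in high dimension. The proofs use an exact area-preserving property of the iteration.

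## 1 Introduction

Normalization makes the loss invariant to the scale of the weight, so the gradient is orthogonal to the weight. Gradient steps then lengthen the weight while weight decay (WD) shortens it (Van Laarhoven, 2017; Li et al., 2020). The theory of Spherical Motion Dynamics (SMD) describes the resulting equilibrium by its angular update, with theoretical value $\sqrt{2\lambda\eta}$ (Wan et al., 2021).

The paper [NRQ] introduced the Noisy Rayleigh Quotient to relate this value to the loss. In its SDE approximation, AU converges to $\sqrt{2\lambda\eta}$ at every noise level $\sigma$, while the limiting risk is proportional to $\sigma\sqrt{2\lambda\eta}$. These two statements cannot both describe the algorithm as $\sigma\to0$: an iterate that sits ever closer to the minimizer cannot keep turning by a fixed angle. Which angles does it actually turn by?

Reducing the noise drives NRQ to the edge of stability (Cohen et al., 2021). There the leading-order dynamics has a continuum of periodic orbits (Lyu et al., 2022; Damian et al., 2023). All have the same mean square AU, but their distributions of AU differ, so moment balances cannot answer the question. One must find which orbits the noise selects. The difficulty is that the noise can be much weaker than the error of the leading-order description. Appendix A discusses earlier work.

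Our results are as follows.

- We determine the equilibrium law of AU and of the loss. It is a weighted chi-square law, which reduces to one degree of freedom at small noise. The mean AU is then $\sqrt{2/\pi}\cdot\sqrt{2\lambda\eta}$.
- We show that SMD has a second time scale, $\lambda\eta/\sigma^2$, which does not appear in the limiting norm, mean loss or mean square AU. We also determine the law of AU before this time.
- We show that the noiseless iteration, on the plane of the extreme eigenvectors, preserves area exactly in logarithmic coordinates. This lets us follow a run from random initialization for any polynomial number of steps.

## 2 Noisy Rayleigh Quotient at Small Noise

### 2.1 Problem set up

For $X\in\mathbb R^p\setminus\{0\}$, $p\ge2$, the loss and the update are
$$\mathcal L(X)=\frac{X^TAX}{2X^TX},\qquad X_{n+1}=(1-\lambda\eta)X_n-\frac{\eta}{|X_n|}P_n\Big(\frac{AX_n}{|X_n|}+\sigma\omega_n\Big).\tag{1}$$
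Here $P_n$ projects onto $X_n^\perp$, and the $\omega_n$ are independent standard Gaussian vectors. The AU and the excess loss are
$$\Delta_n=\angle(X_n,X_{n+1}),\qquad \mathcal E_n=\mathcal L(X_n)-\min\mathcal L.$$
We take $A=\operatorname{diag}(a_1,\dots,a_p)$, with entries in increasing order, and write
$$\epsilon=\lambda\eta,\qquad h_i=a_i-a_1,\qquad h=h_p,\qquad H=\operatorname{diag}(h_2,\dots,h_p).$$

### 2.2 An exact recursion

Describe the direction by $z=(X^{(i)}/X^{(1)})_{i\ge2}$ and the scale by $\gamma=\eta/[(1-\epsilon)(X^{(1)})^2]$. Near a minimizer, $\gamma$ is the effective learning rate. A prime on a state variable denotes its value at the next step. With $R=1+|z|^2$, equation (1) becomes
$$z'=z-\frac{\gamma G}{Rm},\qquad \gamma'=\frac{\gamma}{(1-\epsilon)^2m^2},\tag{2}$$
where
$$G=Hz+\sigma\,[R(I+zz^T)]^{1/2}\xi,\qquad m=1+\frac{\gamma\,z^TG}{R^2},$$
and the $\xi_n$ are independent standard Gaussians in $\mathbb R^{p-1}$.

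To check this, note that $P$ annihilates $(1,z)$, so $P\omega=P(0,(\omega^{(i)})_{i\ge2}-\omega^{(1)}z)$. Hence $X'/[(1-\epsilon)X^{(1)}]$ equals $(1,z)-\frac\gamma RP(0,G)=m\,(1,z)-\frac\gamma R(0,G)$.

### 2.3 Characteristics of AU along a run

**Definition 1** (Histogram). Write $\langle y\rangle=\frac1T\sum_{n=T}^{2T-1}y_n$. The histogram of a sequence $y_n$ is the random measure $\frac1T\sum_{n=T}^{2T-1}\delta_{y_n}$. We write $y_n\Rightarrow Y$ if it converges weakly, in probability, to the law of $Y$.

Let $\gamma_*$ be the unique number in $(0,2/h)$ such that
$$\sum_{i=2}^pw_i=1,\qquad w_i=\frac{\gamma_*^2\sigma^2}{\epsilon\,(2-\gamma_*h_i)}.\tag{3}$$

*Remark 1.* For SGD with step $\gamma_*$ on the quadratic with Hessian $H$, the stationary variance of a step in direction $i$ is $2\epsilon w_i$. So (3) is the balance condition of SMD, and $w_i$ is the share of direction $i$.

## 3 Analytical Results on the Law of AU

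All limits are taken as $\epsilon\to0$, under two assumptions.

**Assumption 1.** The matrix $A$ is fixed, and its smallest and largest eigenvalues are simple. The initial vector $X_0/\sqrt\eta$ is independent of the noise and has a fixed law with a density.

**Assumption 2.** $\sigma=\sigma_0\epsilon^\alpha$ and $T=\lceil\epsilon^{-\beta}\rceil$, for fixed $\sigma_0>0$, $\alpha\ge\frac12$ and $\beta>1$.

Assumption 1 covers Gaussian initialization of any fixed scale. If $\alpha=\frac12$, then $\gamma_*$ and $w_i$ do not depend on $\epsilon$. If $\alpha>\frac12$, then $\gamma_*\to2/h$ and $w_p\to1$.

We first show that the usual signs of equilibrium are present for every $\beta>1$.

**Theorem 1.** *In probability,*
$$\max_{T\le n\le2T}\Big|\frac{\gamma_*|X_n|^2}{\eta}-1\Big|\to0,\qquad \frac{\langle\Delta^2\rangle}{2\lambda\eta}\to1,\qquad \frac{2\gamma_*\langle\mathcal E\rangle}{\lambda\eta}\to1.$$

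Appendix B contains the proof. Once $\sigma\ll\sqrt{\lambda\eta}$, the mean excess loss stays at $\lambda\eta h/4$, and reducing the noise further does not improve it.

### 3.1 AU in equilibrium

**Theorem 2.** *Suppose $\beta>2\alpha-1$, and let $\mathsf G,\mathsf G_2,\dots,\mathsf G_p$ be independent standard Gaussians. Then*
$$\frac{\Delta_n^2}{2\lambda\eta}\ \Rightarrow\ \begin{cases}\sum_{i=2}^pw_i\mathsf G_i^2,&\alpha=\frac12,\\[2pt] \mathsf G^2,&\alpha>\frac12.\end{cases}$$
*The same limits hold for $2\gamma_*\mathcal E_n/(\lambda\eta)$. In particular, for $\alpha>\frac12$ we have $\langle\Delta\rangle/\sqrt{2\lambda\eta}\to\sqrt{2/\pi}$ in probability.*

Appendices C and D contain the proof. Although the answer is the same for all $\alpha>\frac12$, the mechanism changes at $\alpha=\frac34$. Below this value, the norm is steady enough for the direction to be a linear Gaussian process.

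At $\alpha=\frac34$, the rescaled amplitude $Z$ of the sharpest direction and the rescaled effective learning rate $W$ have the limiting generator
$$\mathcal X+\zeta\partial_Z^2,\qquad \mathcal X=WZ\,\partial_Z+(1-Z^2)\,\partial_W,\qquad \zeta=\frac{2\sigma^2}{h^2\epsilon^{3/2}}.\tag{4}$$
This is the noisy Nosé–Hoover thermostat of molecular dynamics (Jones & Leimkuhler, 2011), with the weight norm as the thermostat variable.

For $\alpha>\frac34$, the run follows nearly periodic orbits of $\mathcal X$, and the noise moves it slowly between them. For $\alpha>1$, a relative gain or loss of energy of order $\epsilon$ per step would overwhelm the noise. Area preservation rules out such a drift at every order in $\epsilon$.

**Where AU stops being constant.** A constant AU is recovered in high dimension, but only above a critical noise level.

**Corollary 1.** *Let $\alpha=\frac12$ and $\sigma_0^2=s^2/(p-1)$. Let $p\to\infty$ with $s,h$ fixed. Suppose that $h_2,\dots,h_{p-1}$ stay below a fixed $h'<h$, and that their empirical law converges to $\pi_H$. Put*
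$$S(\gamma)=\int\frac{\gamma^2\,d\pi_H(x)}{2-\gamma x},\qquad s_c^2=\frac1{S(2/h)},\qquad w=\Big(1-\frac{s^2}{s_c^2}\Big)_+.$$
*Then the limit law in Theorem 2 converges to the law of $1-w+w\mathsf G^2$.*

See Appendix D.4. Below $s_c$, the bulk directions cannot supply the rotation that WD requires, and the sharpest direction supplies the rest.

### 3.2 AU before equilibrium

When $\sigma\ll\lambda\eta$, there is a long period in which Theorem 1 holds but the law in Theorem 2 does not.

**Theorem 3.** *Suppose $1<\beta<2\alpha-1$, and put $\mu=\alpha-\frac{1+\beta}2>0$. With $U$ uniform on $[-1,1]$,*
$$\frac{\log\big(\Delta_n/\sqrt{2\lambda\eta}\big)}{\log(\lambda\eta)}\Rightarrow\mu\,(1-U^2),\qquad \frac{\log\big(\mathcal E_n/(\lambda\eta)\big)}{\log(\lambda\eta)}\Rightarrow2\mu\,(1-U^2).$$
*In particular, $\langle\Delta\rangle/\sqrt{2\lambda\eta}\to0$ in probability.*

Appendix E contains the proof. In this period, the averages in Theorem 1 come from spikes that occupy a vanishing fraction of the steps. Up to factors $\epsilon^{o(1)}$, the median excess loss is
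$$\lambda\eta\,\Big(\frac{\sigma^2T}{\lambda\eta}\Big)^{3/4}.$$

*Remark 2.* The median loss therefore rises with training time, while the norm and the mean loss stay fixed. This differs from the "escape" in Corollary 2 of [NRQ], which is caused by a shrinking norm.

## 4 Conclusion

At small noise, $\sqrt{2\lambda\eta}$ is the root mean square of the AU of NRQ, but need not be its typical size. The distribution is half-normal after about $\lambda\eta/\sigma^2$ steps, and is spread over many orders of magnitude before then. Our results concern NRQ with isotropic Gaussian noise and exclude the boundary $\beta=2\alpha-1$. We have run no experiments, and we do not claim area preservation for other losses.

## A Related Work

**Edge of stability.** Lobacheva et al. (2021) studied recurring instabilities caused by normalization and WD. For full-batch training, Lyu et al. (2022) and Damian et al. (2023) reduced the oscillation at the edge to a planar conservative system. Up to scaling, the field $\mathcal X$ and its first integral are theirs.

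The closest stochastic result is that of Liao et al. (2026), who treat general losses. They couple SGD to a noisy version of this system on the time scale of one oscillation, which is $\epsilon^{-1/2}$ steps here. Assuming stationarity and decorrelation, they compute the mean sharpness, which corresponds to $\langle W\rangle\to-\zeta$ below. We treat one loss, but obtain the whole distribution of AU, at polynomial horizons of any degree, without those assumptions.

Schmid & Murray (2026) obtain a noise-induced shift of the edge from moment equations. Hofmann (2026) derives a stationary density for a noisy one-dimensional flip map through a formal diffusion approximation. Regis & Chewi (2026) note that even rounding noise changes when self-stabilization occurs. We know of no earlier version of Theorems 2 and 3.

**Borrowed tools.** The Gaussian invariant law of (4) is known from Jones & Leimkuhler (2011). Interpolating a near-identity area-preserving map by a Hamiltonian flow is classical (Benettin & Giorgilli, 1994), as is averaging weak noise over periodic orbits (Freidlin & Wentzell, 2012). We prove the versions we need. The saturation in Corollary 1 is the condensation mechanism of Berlin & Kac (1952).

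## B Confinement and Proof of Theorem 1

### B.1 Conventions

Constants $c,C>0$ do not depend on $\epsilon$ or $n$. Put
$$L=\log(1/\epsilon),\qquad \rho=\sqrt\epsilon\,L^4,\qquad u=\log(\gamma/\gamma_*),\qquad \kappa=2-\gamma_*h.$$
The notation $\tilde O$ hides powers of $L$. Since $\frac1{p-1}\le w_p\le1$, equation (3) gives $\gamma_*\ge c$ and $\kappa\asymp\sigma^2/\epsilon$.

"With high probability" (w.h.p.) means with probability $1-O(\epsilon^k)$ for every $k$. We replace $\xi_n$ by $\xi_n1_{\{|\xi_n|\le L\}}$. W.h.p. this does not change the run up to time $2T$. The new noise is centered, with covariance $I+O(\epsilon^k)$ for every $k$.

The *drift* of a quantity is the conditional mean of its increment, and its *fluctuation* is the increment minus the drift. Let $D_j$ be martingale differences with predictable bounds $|D_j|\le B_j$, and let $\theta>0$ be deterministic. The supermartingales $\exp(\pm\theta\sum D_j-\frac12\theta^2\sum B_j^2)$ and a union bound show that, w.h.p.,
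$$\Big|\sum_{j=k}^{n-1}D_j\Big|\le\theta\sum_{j=k}^{n-1}B_j^2+\frac{L^2}\theta\qquad\text{for all }k\le n\le2T.\tag{5}$$
For a constant bound $B$, this gives $O(BL\sqrt T)$. When a bound holds only in some region, we apply (5) to $D_j$ times the indicator that the current state lies there.

### B.2 Reaching the minimizer

**Lemma 1.** *For each $\delta>0$ there are a compact interval $\mathcal K\subset(0,2/h)$ and a time $n_0=O(L^2)$ such that, for small $\epsilon$, with probability at least $1-\delta$,*
$$\gamma_{n_0}\in\mathcal K,\qquad |z_{n_0}|\le C\sigma L.$$

*Proof.* Rescale so that $\eta=1$, and first take $\epsilon=\sigma=0$. With $N=|X|^2$ and $\ell=2\mathcal E\in[0,h]$, the iteration satisfies
$$X'^{(1)}=\Big(1+\frac\ell N\Big)X^{(1)},\qquad z_i'=\Big(1-\frac{h_i}{N+\ell}\Big)z_i,\qquad 0\le N'-N\le\frac{h^2|z|^2}N.$$
The map $X\mapsto X'$ is rational, and its Jacobian tends to $I$ at infinity. So preimages of null sets are null, and almost surely $X^{(1)}$ and $z_p$ never vanish.

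If $N$ ever exceeds $h$, then from that time on $|z|^2-|z'|^2\ge h_2|z|^2/(2N)$, so the increments of $N$ are summable. In all cases, $N$ increases to a finite limit $N_\infty$. Since $(X^{(1)})^2\le N$, it follows that $\sum\ell_n<\infty$ and $z_n\to0$.

If $N_\infty\le h/2$, then $|z_p'/z_p|\ge1-4\ell/h$, which contradicts $z_p\to0$. Thus $\gamma_n$ converges to a point of $(0,2/h)$.

Choose a compact interval $\mathcal K_0\subset(0,2/h)$ whose interior contains this limit with probability above $1-\delta/2$. Let $\mathcal K$ be slightly larger, and let $r>0$ be small. Over any fixed number of steps, NRQ converges in probability to the iteration just studied. So at some fixed time, $\gamma\in\mathcal K_0$ and $|z|\le r$ with probability at least $1-\delta$.

While $\gamma\in\mathcal K$ and $|z|\le r$, equation (2) gives
$$|z'|\le(1-c)|z|+C\sigma L,\qquad |\log(\gamma'/\gamma)|\le C(|z|^2+\epsilon L^2),$$
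with constants independent of $r$. In the next $\lceil L^2\rceil$ steps, $\log\gamma$ moves by at most $Cr^2+o(1)$. Hence $\gamma$ stays in $\mathcal K$, and $|z|$ falls to $C\sigma L$. ∎

From now on we condition on the run up to time $n_0$ and assume the conclusion of Lemma 1. Since $\delta$ is arbitrary, this suffices for convergence in probability.

### B.3 Staying near the minimizer

**Lemma 2.** *Let $n_1$ be the first time from $n_0$ on at which $|u|\le L^3\rho$. W.h.p.:*

1. *$|z|\le C\rho$, and $|z_i|\le C\sigma L$ for $i<p$, throughout $[n_0,2T]$;*
2. *$n_1\le L^2/\epsilon$, and $|u|\le CL^3\rho$ throughout $[n_1,2T]$.*

*Proof.* Fix $c_0>0$ below half of both $\min\mathcal K$ and $\inf_\epsilon\gamma_*$. Stop the run when $|z|>L\rho$ or $\gamma\notin[c_0,3/h]$. If $\alpha\ge\frac34$, also stop when $u>4\rho$. The bounds below hold up to and including the stopping time, and they show that stopping does not occur.

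Before stopping, (2) gives
$$z_i'=(1-\gamma h_i)z_i-\gamma\sigma\xi_i+\tilde O\big(\epsilon(|z_i|+\sigma)\big),\tag{6}$$
$$u'-u=2\epsilon-2\gamma z^THz-2\gamma\sigma z^T\xi+\tilde O(\epsilon^2).\tag{7}$$
In particular, $|u'-u|=\tilde O(\epsilon)$ and $u'-u\le C\epsilon L^2-c|z|^2$.

*Step 1: a restoring drift for $u$.* Take $\bar\gamma=\gamma_*e^{-\rho}$. If $\alpha<\frac34$, so that $\kappa\gg L^2\rho$, we also allow $\bar\gamma=\gamma_*$. In both cases
$$Q:=\sum_i\frac{z_i^2}{2-\bar\gamma h_i}\le CL^2\rho,\qquad \frac{\sigma^2}{2-\bar\gamma h_i}\le C\epsilon.$$
By (6) and (7), the fluctuation of $u-2Q$ is at most $CL^2\sqrt{\epsilon(Q+\epsilon)}$, and its drift is
$$2\epsilon-\sum_i\frac{2\gamma^2\sigma^2}{2-\bar\gamma h_i}-2\gamma(\gamma-\bar\gamma)\sum_i\frac{h_i^2z_i^2}{2-\bar\gamma h_i}+\tilde O\big(\epsilon(Q+\epsilon)\big).$$
By (3), the first choice of $\bar\gamma$ makes this at least $c|u|(Q+\epsilon)$ when $u\le-2\rho$. The second makes it at most $-cu(Q+\epsilon)$ when $u\ge2\rho$.

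Apply (5) with $\theta=L^3/\rho$. Then $\theta B_j^2\le C\rho(Q_j+\epsilon)/L$, which the drift absorbs. For $v=-u$, and also for $v=u$ when $\alpha<\frac34$, we obtain
$$v_n\le v_k+CL^2\rho-c\epsilon\sum_{j=k}^{n-1}v_j\qquad\text{whenever }v_j\ge2\rho\text{ on }[k,n).$$
This has two consequences:

- $v_n\le\max(v_k,0)+CL^2\rho$ for all $k\le n$.
- If $v_k\ge L^3\rho$, then $v$ falls below $v_k/2$ within $C/\epsilon$ steps.

The first keeps $\gamma$ above $c_0$. For $\alpha<\frac34$, it also gives $\gamma h\le2-c\kappa$. Here we use $\gamma_{n_0}\in\mathcal K$ when $\alpha=\frac12$, and $u_{n_0}<0$ when $\alpha>\frac12$.

*Step 2: an upper bound on $u$ for $\alpha\ge\frac34$.* Now $\kappa=o(\rho)$ and $u_{n_0}<0$. When $\rho\le u\le4\rho$, we have $\gamma h-2\in[\rho,9\rho]$. Put $Y=z_p^2+K\sigma^2/\rho$ with $K\ge1$. By (6), with constants independent of $K$,
$$\mathbb E_n(Y'-Y)\ge c(\rho z_p^2+\sigma^2),\qquad |Y'-Y|\le CL\sqrt\rho\,Y,$$
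$$\mathbb E_n(Y'-Y)^2\le C(\rho^2z_p^4+\sigma^2z_p^2+\sigma^4)\le C(\rho+K^{-1})\,Y(\rho z_p^2+\sigma^2).$$
Fix a large $K$. Since $\log(1+x)\ge x-x^2$ for small $x$, the drift of $\log Y$ is at least $c\rho$.

Apply (5) with $\theta=L^{-3}$. Over $k$ consecutive steps with $u\ge\rho$, the quantity $\log Y$ gains at least $c\rho k-L^5$. But $|\log Y|=O(L)$, so $k\le CL^5/\rho$. In that time $u$ gains at most $C\epsilon L^7/\rho=C\rho/L$. Hence $u\le2\rho$ throughout.

*Step 3: the amplitude.* For every $\alpha$, we now have $\gamma h\le2-c\kappa+C\rho$. Consider an excursion of $|z|$ above $\rho$. By (6), it starts below $2\rho$, and during it
$$\log\frac{|z'|}{|z|}\le\frac{\|I-\gamma H\|^2-1}2+D+C\kappa L^{-6}+\tilde O(\epsilon).$$
Here $D=-\gamma\sigma\,\xi^T(I-\gamma H)z/|z|^2$ is centered, and $D^2\le C\sigma^2L^2/\rho^2\le C\kappa L^{-6}$.

The first term on the right is at most $-c\kappa+C\rho$. During the excursion, $u$ decreases by at least $c\rho^2$ per step. So after $C/\rho$ steps, that term is at most $-c\kappa-c\rho$. Summing, and using (5) with $\theta=L^2$, gives $|z|\le C\rho$.

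Thus stopping does not occur. For $i<p$ we have $|1-\gamma h_i|\le1-c$, so (6) gives $|z_i|\le C\sigma L$. Finally, $O(L)$ of the halvings in Step 1 bring $|u|$ below $L^3\rho$, and Steps 1 and 2 keep it below $CL^3\rho$. ∎

### B.4 Proof of Theorem 1

The first claim follows from Lemma 2 and $|X|^2=\eta R/((1-\epsilon)\gamma)$. The lemma also gives
$$\Delta=(1+\tilde O(\epsilon))\,|z'-z|,\qquad \mathcal E=(1+\tilde O(\epsilon))\,\tfrac12z^THz.\tag{8}$$
Orthogonality of the gradient gives $|X'|\cos\Delta=(1-\epsilon)|X|$. Taking logarithms and averaging yields $\langle\Delta^2\rangle=2\epsilon(1+o(1))$. Averaging (7) and using (5) yields $\langle\gamma z^THz\rangle=\epsilon(1+o(1))$, which gives the last claim. ∎

## C The Planar Dynamics for $\alpha\ge\frac34$

Put
$$Z_n=(-1)^n\sqrt{2/\epsilon}\;z_{p,n},\qquad W_n=\frac{\log(\gamma_nh/2)}{\sqrt\epsilon},\qquad \tau=2\sqrt\epsilon,\qquad \nu=\frac{\sqrt8\,\sigma}{h\sqrt\epsilon}.$$
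Then $\zeta=\nu^2/(2\tau)$ and $\nu=O(\epsilon^{1/4})$. By Lemma 2, after time $n_1$ the pair $(Z,W)$ stays in a box of side $L^C$. All estimates below are on such a box. By (6) and (8),
$$\frac{\Delta}{\sqrt{2\epsilon}}\quad\text{and}\quad\sqrt{\frac{2\gamma_*\mathcal E}\epsilon}\quad\text{both equal}\quad|Z|+\tilde O(\tau|Z|+\nu).\tag{9}$$

### C.1 Area preservation

Set $\sigma=0$ and $z_i=0$ for $i<p$ in (2), and write
$$x=\frac1{\gamma h}=\frac{e^{-\tau W/2}}2,\qquad y=xz_p^2=\frac{x\tau^2Z^2}8,\qquad s=x+y,$$
$$m_1=1+y/s^2,\qquad m_2=1-x/s^2.$$
Then $x'=(1-\epsilon)^2m_1^2x$ and $y'=(1-\epsilon)^2m_2^2y$. Equivalently, one step is the map
$$F(Z,W)=\Big(-\frac{m_2}{m_1}Z,\ \ W-\frac4\tau\log\big[(1-\tau^2/4)\,m_1\big]\Big).$$
Expanding in $\tau$ gives $F(Z,W)=(Z,W)+\tau(WZ,1-Z^2)+\tilde O(\tau^2)$. The leading term is $\mathcal X$, which conserves
$$J=Z\,e^{-(Z^2+W^2)/2}.$$

**Lemma 3.** *In the coordinates $(q,W)$, with $q=\log|Z|$, the map $F$ has Jacobian determinant $1$. Moreover, for each $k$ there is a polynomial $P_\tau$ in $(\tau,Z^2,W)$, with $P_0=(Z^2+W^2)/2$, such that $J_\tau=Ze^{-P_\tau}$ satisfies*
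$$J_\tau\circ F-J_\tau=\tilde O(\tau^k).$$

*Proof.* The coordinates $(\log x,\log y)$ are an invertible affine function of $(q,W)$. In them, with $b=4xy/s^3$, the determinant is
$$\frac1{m_1m_2}\det\begin{pmatrix}m_1-b&2y(x-y)/s^3\\2x(x-y)/s^3&m_2+b\end{pmatrix}=1+\frac b{m_1m_2}\Big[m_1-m_2-b-\frac{(x-y)^2}{s^3}\Big].$$
The bracket equals $1/s-1/s=0$.

Let $\mathcal R=\mathbb R[e^{2q},W]$. The Taylor series in $\tau$ of the increments of $q$ and $W$ lie in $\tau\mathcal R[[\tau]]$. So composition with $F$ is an automorphism of $\mathcal R[q][[\tau]]$ that equals the identity modulo $\tau$. Its formal logarithm is a derivation $\tau\mathcal D$, where
$$\mathcal D=f_1\partial_q+f_2\partial_W,\qquad f_1,f_2\in\mathcal R[[\tau]],\qquad \mathcal D|_{\tau=0}=\mathcal X.$$

Consider the Jacobian determinant of the formal flow $e^{t\tau\mathcal D}$. Its coefficients are polynomials in $t$, and it equals $1$ at every positive integer $t$. Hence it equals $1$ for all $t$, and $\partial_qf_1+\partial_Wf_2=0$.

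Integrating coefficient by coefficient gives a formal Hamiltonian $-d(\tau)q+P$ for $\mathcal D$. Here $P\in\mathcal R[[\tau]]$, $P|_{\tau=0}=P_0$, and $d(\tau)=f_2|_{Z=W=0}=1+O(\tau)$. This Hamiltonian is formally invariant under $F$.

Let $P_\tau$ be the truncation of $P/d$ at order $k$. Then $P_\tau\circ F-P_\tau-\log(-m_2/m_1)$ vanishes to order $k$ in $\tau$. It is analytic in $\tau$, and bounded by a polynomial in $|Z|+|W|$, on the disc $|\tau|\le c/(1+|Z|+|W|)$. By Cauchy's estimate it is $\tilde O(\tau^k)$ on the box. Exponentiating proves the claim. ∎

Fix $k$ so large that $\tau^k\le\nu^4$. On the box, $J_\tau=(1+\tilde O(\tau))J$, and the derivatives of $J_\tau-J$ up to order three are $\tilde O(\tau)$.

### C.2 Averaging identities

In (2), the pair $(z_p',\log\gamma')$ is a smooth function of $\gamma$, $z_p$, $\hat z=(z_i)_{i<p}$ and $\sigma\xi$. Expand it at $\hat z=0$, $\sigma\xi=0$. There is no linear term in $\hat z$, by symmetry. The linear term in the noise is $-\gamma\sigma\xi_p(1+\tilde O(\epsilon))$ for $z_p'$ and $O(\sigma|z_p\xi_p|)$ for $\log\gamma'$, and it is centered. By Lemma 2, the remainder is $\tilde O(\sigma^2)$.

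After rescaling, $(Z',W')=F(Z,W)+(d_1,d_2)$, where
$$d_1=\pm\nu\xi_p+\tilde O(\nu\tau),\qquad d_2=\tilde O(\nu\tau),\qquad \mathbb E_n(d_1,d_2)=\tilde O(\nu^2\tau).\tag{10}$$

**Lemma 4.** *Let $f$ and $\phi$ be deterministic functions, possibly depending on $\epsilon$, with $C^3$ norms at most $B$ on the box and on $[-1,1]$ respectively. W.h.p.,*
$$\langle\mathcal Xf+\zeta f_{ZZ}\rangle=\tilde O(B\epsilon^{1/4}).\tag{11}$$
*If $\beta>2\alpha-1$, then also*
$$\langle\partial_Z^2[\phi(J)]\rangle=\tilde O\big(B\epsilon^{1/4}+B(\nu^2T)^{-1/2}\big).\tag{12}$$

*Proof.* By (10) and Taylor's formula, $f(Z',W')-f(F(Z,W))$ has size $\tilde O(B\nu)$ and conditional mean
$$\tfrac12\nu^2f_{ZZ}(Z,W)+\tilde O\big(B\nu^2(\tau+\nu)\big).$$
Also $f\circ F-f=\tau\mathcal Xf+\tilde O(B\tau^2)$. Sum over $[T,2T)$, use (5), and divide by $\tau T$. This gives (11).

For $f=\phi(J_\tau)$, Lemma 3 gives the stronger bound $f\circ F-f=\tilde O(B\nu^4)$. We may therefore divide by $\nu^2T\ge1$ instead. Replacing $J_\tau$ by $J$ costs $\tilde O(B\tau)$, which gives (12). ∎

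Taking $f=W$ in (11) gives $\langle Z^2\rangle\to1$. For $\alpha>\frac34$, $\zeta$ is of the order of a positive power of $\epsilon$, and the choice $f=WZ^2/(1+Z^2)$ gives
$$\Big\langle\frac{W^2Z^2}{(1+Z^2)^2}\Big\rangle\le C.\tag{13}$$

To control the region near $Z=0$, we will use
$$\chi(Z)=(1-Z^2)_+^4,\qquad \Theta(W)=\int_0^We^{-t^2}dt.$$
Note that $Z\chi'\le0$, $\mathcal XJ=0$ and $J_Z^2=(1-Z^2)^2e^{-Z^2-W^2}$. Hence, wherever $Wg(J,W)\le0$,
$$\mathcal X[\chi\,g(J,W)]\ge(1-Z^2)_+^5\,\partial_2g,\qquad\text{and everywhere}\qquad(1-Z^2)_+^5\,\Theta'(W)\le3J_Z^2.\tag{14}$$
Here $\partial_2$ is the derivative in the second argument.

## D Proof of Theorem 2

The claim about $\langle\Delta\rangle$ follows from the limit law and the second moment in Theorem 1. We prove the limit law in three cases.

### D.1 The case $\alpha<\frac34$

Let $\bar z'=(I-\gamma_*H)\bar z-\gamma_*\sigma\xi$ be driven by the untruncated noise. Start it at time $\lceil T/2\rceil$ from an independent stationary sample. Its coordinates are independent centered Gaussian processes, with
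$$\operatorname{Var}\bar z_i=\frac{\epsilon w_i}{\gamma_*h_i},\qquad \operatorname{Var}(\bar z_i'-\bar z_i)=2\epsilon w_i.$$
By Lemma 2 and (6), w.h.p. $|z'-\bar z'|\le(1-c\kappa)|z-\bar z|+\tilde O(\epsilon)$. Since $\kappa\asymp\epsilon^{2\alpha-1}$, this gives $|z-\bar z|=\tilde O(\epsilon/\kappa)=o(\sqrt\epsilon)$ on $[T,2T]$.

Hermite polynomials diagonalize the transition operator of $\bar z$, so its norm on centered $L^2$ functions is at most $1-c\kappa$. The time average of a bounded function of $(\bar z,\bar z')$ therefore has variance $O(1/(\kappa T))\to0$. The claim follows from (8).

In the other two cases, (9) reduces the claim to $Z_n^2\Rightarrow\mathsf G^2$. By Borel–Cantelli, every sequence $\epsilon\to0$ has a subsequence along which, almost surely, our estimates eventually hold for each of countably many test functions. So it suffices to prove that the histogram of $(Z,W)$ is tight and to identify its limit points $\pi$.

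### D.2 The case $\alpha=\frac34$

Here $\zeta>0$ is constant. Put $\mathcal A=\mathcal X+\zeta\partial_Z^2$.

*Tightness.* Let $g(W)$ be smooth, with $g=0$ for $W\le4\zeta$, with $0\le g'\le1$, and with $g'=1$ for large $W$. Then
$$\mathcal A\Big[\frac{gZ^2}{1+Z^2}\Big]\ge\zeta g\,\frac{8Z^2(1+Z^2)+2-6Z^2}{(1+Z^2)^3}-Z^2\ge\frac{\zeta g}{1+Z^2}-Z^2.$$
So (11) gives $\langle g/(1+Z^2)\rangle\le C$. Applied to $\int_0^Wg$, it gives $\langle g\,(1+Z^2)\rangle=2\langle g\rangle+o(1)$. By Cauchy–Schwarz, $\langle g\rangle\le C$.

Applied to $(Z^2+W^2)/2$, (11) gives $\langle W\rangle\to-\zeta$. Hence $\langle|W|\rangle\le C$. Together with $\langle Z^2\rangle\to1$, this proves tightness.

*Identification.* By (11), $\mathcal A^*\pi=0$. Hörmander's theorem (1967) says that every distribution annihilated by $V_1^2+V_0+c(\cdot)$ is smooth, provided the coefficients are smooth and the fields $V_0,V_1$ and their iterated brackets span at each point. It applies because $[\partial_Z,[\partial_Z,\mathcal X]]=-2\partial_W$. So $\pi$ has a smooth density $\varrho\ge0$ with respect to $\mathcal N_\zeta=\mathcal N(0,1)\otimes\mathcal N(-\zeta,1)$.

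Write $\mathcal A=\mathcal T+\zeta\mathcal O$, with $\mathcal T=\mathcal X+\zeta Z\partial_Z$ and $\mathcal O=\partial_Z^2-Z\partial_Z$. In $L^2(\mathcal N_\zeta)$, $\mathcal T$ is antisymmetric and $\mathcal O$ is symmetric. Thus $(\zeta\mathcal O-\mathcal T)\varrho=0$, and
$$(\zeta\mathcal O-\mathcal T)e^{-\varrho}=\zeta e^{-\varrho}\varrho_Z^2.$$
Integrate this against standard cutoffs $\varphi_r$ of radius $r\to\infty$. The left side gives $\int e^{-\varrho}\mathcal A\varphi_r\,d\mathcal N_\zeta\to0$, so $\varrho_Z=0$. Then $(1-Z^2)\varrho_W=0$, and $\pi=\mathcal N_\zeta$.

### D.3 The case $\alpha>\frac34$

*Tightness.* Choose $\delta>0$ so that $\zeta=O(\epsilon^\delta)$ and the right sides of (11) and (12) are $O(B\epsilon^\delta)$. Put
$$\Lambda(j)=(j^2+\epsilon^{\delta/2})^{-1/4}.$$
Its $C^3$ norm is $O(\epsilon^{-7\delta/8})$. Apply (12) with $\phi''=\Lambda$ and $\phi(0)=\phi'(0)=0$. Since $|\phi'|\le2$ on $[-1,1]$ and $J_{ZZ}$ is bounded,
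$$\langle\Lambda(J)J_Z^2\rangle\le C.$$

We have $|J|\le e^{-W^2/2}$, so $\Lambda(J)\ge c(1+|W|^3)$ on the box. Thus $g=W^3-C\Lambda(J)\Theta(W)$ satisfies $Wg\le0$ there, for a large $C$. By (11) and (14),
$$\langle W^2(1-Z^2)_+^5\rangle\le C.$$
Adding (13) gives $\langle W^2/(1+Z^2)\rangle\le C$. By Cauchy–Schwarz, $\langle|W|\rangle\le C$, which proves tightness.

*Identification.* For all $f\in C_c^\infty(\mathbb R^2)$ and all smooth $\psi$,
$$\int\mathcal Xf\,d\pi=0,\qquad \int\big[\psi'(J)J_Z^2+\psi(J)J_{ZZ}\big]\,d\pi=0.\tag{15}$$
The standard Gaussian $\mathcal N_0$ also satisfies these identities. The first is the antisymmetry of $\mathcal T$ at $\zeta=0$. For the second,
$$\int\partial_Z[\psi(J)J_Z]\,d\mathcal N_0=\int\psi(J)J(1-Z^2)\,d\mathcal N_0=\int\mathcal X[WJ\psi(J)]\,d\mathcal N_0=0.$$

The function $-\log|J|=\frac12W^2+\frac12e^{2q}-q$ is strictly convex and proper. So for $0<|j|<e^{-1/2}$, the level set $\{J=j\}$ is a single periodic orbit of $\mathcal X$. The other orbits are the fixed points $(\pm1,0)$ and the line $Z=0$, on which the flow is a translation.

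By the first identity in (15), $\pi$ is invariant under this complete flow. It therefore gives no mass to the line, and it is determined by the law $\pi_J$ of $J$.

Let $a(j)>0$ and $b(j)$ be the orbit averages of $J_Z^2$ and $J_{ZZ}$. They are smooth on each of the two intervals $0<\pm j<e^{-1/2}$. There, the second identity says that $(a\pi_J)'=b\pi_J$ as distributions. This equation has a one-dimensional solution space on each interval. So $\pi$ is a multiple of $\mathcal N_0$ on each half-plane, plus possible atoms at $(\pm1,0)$.

Finally, take $\psi$ supported near $\pm e^{-1/2}$ and equal to $1$ there. In (15), the Gaussian part contributes zero, and an atom contributes its mass times $J_{ZZ}(\pm1,0)\ne0$. So there are no atoms, and $Z^2$ has the law of $\mathsf G^2$ under $\pi$. ∎

### D.4 Proof of Corollary 1

By (3), $\max_{i<p}w_i=O(1/p)$ and $1-w_p=s^2S(\gamma_*)+o(1)$. Pass to a subsequence on which $\gamma_*$ converges. If the limit is below $2/h$, then $w_p\to0$, and $s>s_c$ because $S$ is strictly increasing. If the limit is $2/h$, then $w_p\to1-s^2/s_c^2$, so $s\le s_c$. In both cases $w_p\to w$. The sum $\sum_{i<p}w_i\mathsf G_i^2$ has mean $1-w_p$ and variance $O(1/p)$, which proves the claim. ∎

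## E Proof of Theorem 3

Here $\alpha>1$, $\nu=o(\tau)$ and $\nu\sqrt T\asymp\epsilon^\mu$. By Lemma 3 and (10), after time $n_1$,
$$J_\tau(Z',W')-J_\tau(Z,W)=\pm\nu J_Z\xi_p+\tilde O(\nu\tau),\qquad\text{with drift }\tilde O(\nu^2).\tag{16}$$

*Step 1: an upper bound on $|J|$.* Between $n_0$ and $n_1$ we have $u<-L^3\rho$, so (6) gives $|z_p'|\le(1-\rho)|z_p|+C\sigma L$. Hence $|Z_{n_1}|\le C\sigma/\epsilon=o(\epsilon^\mu)$. By (16) and (5), w.h.p.
$$|J|+|J_\tau|=\tilde O(\epsilon^\mu)\qquad\text{throughout }[n_1,2T].\tag{17}$$
So, for small $\epsilon$, the run avoids any fixed compact set disjoint from $\{Z=0\}$. Together with $\langle Z^2\rangle\to1$ and (13), this gives $Z_n\Rightarrow0$.

*Step 2: a lower bound on $|J|$ at most times.* Fix $0<\delta<\min(\frac18,\frac{\beta-1}4)$, and put $r=\epsilon^{\mu+\delta}$. Let $\psi\ge0$ be smooth and compactly supported, with $\psi=1$ on $[-1,1]$. Write $\psi_r=\psi(J_\tau/r)$.

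Take $\phi''=\psi(\cdot/r)$ with $\phi(0)=\phi'(0)=0$, so that $|\phi'|\le Cr$ and $|\phi'''|\le C/r$. By (16), the increments of $\phi(J_\tau)$ have size $\tilde O(r\nu)$ and conditional mean
$$\tfrac12\nu^2\psi_rJ_Z^2+\nu^2\,\tilde O(r+\tau+\nu/r).$$
By (17), $\phi(J_\tau)=\tilde O(r\epsilon^\mu)$. Sum, use (5), and divide by $\nu^2T\asymp\epsilon^{2\mu}$. This gives
$$\langle\psi_rJ_Z^2\rangle=\tilde O(\epsilon^\delta).\tag{18}$$

Next take $f=\chi(Z)\,(W-L^C\Theta(W))$, with $C$ so large that (14) applies on the box. Then
$$\mathcal Xf\ge(1-Z^2)_+^5-3L^CJ_Z^2.$$
The increment of $\psi_rf$ is $\tau\psi_r\mathcal Xf+\tilde O(\tau^2+\nu/r)$, and $\nu/(r\tau)\asymp\epsilon^{(\beta-1)/2-\delta}$. Summing gives $\langle\psi_r\mathcal Xf\rangle\to0$.

By (18), $\langle\psi_r(1-Z^2)_+^5\rangle\to0$. Since $Z_n\Rightarrow0$, we get $\langle\psi_r\rangle\to0$. As $\delta$ is arbitrarily small, this and (17) show that
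$$\frac{\log|J(Z_n,W_n)|}{\log\epsilon}\Rightarrow\mu.$$

*Step 3: the position along the orbit.* Put $V=W/\sqrt{2\mu L}$. From $\log|Z|=\log|J|+(Z^2+W^2)/2$, we obtain
$$\frac{\log|Z_n|}{\log\epsilon}-\mu(1-V_n^2)\Rightarrow0.\tag{19}$$
Since $|Z_n|\le1$ at all but a vanishing fraction of times, the histogram of $V$ is tight, and each limit point $\varpi$ is supported on $[-1,1]$. We identify limit points along subsequences, as in Appendix D.

For $g\in C_c^\infty(\mathbb R)$, apply (11) to $\sqrt{2\mu L}\,\chi(Z)g(V)$:
$$\big\langle(1-Z^2)_+^5\,g'(V)+2\mu L\,Vg(V)\,Z\chi'(Z)\big\rangle\to0.$$
The first term converges to $\int g'\,d\varpi$.

If $g$ is supported in $(-1,1)$, then (17) gives $|Z|\le\epsilon^c$ wherever the second term is nonzero. That term is then negligible, and $\int g'\,d\varpi=0$. So $\varpi$ has constant density on $(-1,1)$.

If $g\le0$ is supported in $(0,\infty)$, the second term is nonnegative, and $\int g'\,d\varpi\le0$. Choosing $g(1)=-1$ and $g'(1)$ arbitrarily large excludes an atom at $1$. The point $-1$ is handled in the same way. Thus $V_n\Rightarrow U$.

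Finally, Step 2 gives $|Z|\ge|J|\ge r/2$ at all but a vanishing fraction of times, and $\nu/r$ is of the order of a positive power of $\epsilon$. At those times, both quantities in (9) equal $(1+o(1))|Z|$. The two limit laws now follow from (19). The claim about $\langle\Delta\rangle$ follows from them and the second moment in Theorem 1. ∎
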